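# Transverse Response in Quadratic Population Networks: All Dimensions and All Training Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer quadratic network is trained by population gradient flow on a dominant target plus a weak orthogonal target. Calvo (2026) proved with computer assistance that, in dimension five and for one initial law, the linearized weak residual never reaches zero. We prove this in every dimension $d\ge3$, for every compactly supported isotropic law with symmetric output signs, and for every target amplitude, as long as the flow exists. We then settle the problem, left open there, of small finite mixing uniformly in time. If the unperturbed weights stay bounded and the mixing $\varepsilon$ is small, the weak residual is negative at all times. This holds for every probe with two transverse eigenvalues, and for all other probes outside a discrete set of amplitudes. For $d\ge5$ the response kernel is positive, the weak residual shrinks monotonically, and the dominant residual overshoots exactly once, at a time of order $\log(1/\varepsilon)$. The main tool is a Wick expansion with nonnegative weights. No step uses numerical computation.

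## 1 Introduction

When a network fits a strong component of its target, its tangent kernel moves, and the errors in different components become coupled. We ask whether this coupling can drive the error in a weak orthogonal component through zero. Calvo (2026) showed that it cannot at first order in the mixing, for centered quadratic neurons in dimension five with a particular compact initialization. For finite mixing, that paper controls the residual only on bounded time intervals, with a threshold that depends on the interval. Our contribution is a sign theorem for general dimensions and initial laws, with a single mixing threshold for the whole trajectory.

Three quantities enter. The capacities $k_A$ and $k_\perp$ are the diagonal kernel coefficients of the two modes. The coupling $\chi$ is the off-diagonal coefficient. The ratio $r$ compares the linearized weak residual with the dominant one. Positive coupling pushes the weak residual toward zero, while a gap $k_A>k_\perp$ removes the dominant residual that drives it. We show that the second effect prevails, term by term in a convergent power series.

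We work with the mean-field description of two-layer networks (Mei et al., 2018; Chizat and Bach, 2018) and the kernel equation for the residual (Jacot et al., 2018). The model, the exposure clock, the transported kernel, the pairing of output signs and the use of a step barrier come from Calvo (2026). The new ingredients are the series proof of a stronger barrier, a pairing inequality that allows output weights to change sign, and the analysis of late times.

Section 2 sets up the model, and Section 3 lists the results. Sections 4–6 treat capacity, the response kernel and the residuals. Section 7 discusses the hypotheses, and Section 8 discusses earlier work. Appendix A compares two of our formulas with published constants.

## 2 Model and initialization

Fix $d\ge3$ and a unit vector $u\in\mathbb R^d$, and put
$$n=d-1,\qquad \mu=1/d,\qquad L=n\mu,\qquad A=uu^\top-\mu I .$$
Traceless symmetric matrices carry the inner product $\langle G,G'\rangle=\operatorname{tr}(GG')/L$, for which $\|A\|=1$.

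Inputs $x$ are uniform on $S^{d-1}$. A particle $X=(a,w)$ computes $a\,((w^\top x)^2-\mu\|w\|^2)$. The teacher is $x^\top Tx$ with $T$ traceless and symmetric. For symmetric $G$ let
$$P_G(a,w)=a\,w^\top Gw,\qquad F_G=\nabla P_G=(w^\top Gw,\ 2aGw).$$
Write $\mathbb E$ for the average over the initial law $\rho_0$. After a constant rescaling of time, population gradient flow for the squared loss is
$$\dot X=-F_R(X),\qquad R=\mathbb E\big[a(ww^\top-\mu\|w\|^2I)\big]-T. \tag{1}$$
Dots denote derivatives in this training time $\sigma$. The residual obeys
$$\dot R=-KR,\qquad \langle G,KG'\rangle=L^{-1}\mathbb E[F_G\cdot F_{G'}]. \tag{2}$$

We call $\rho_0$ *admissible* if it has compact support, is invariant under $a\mapsto-a$ and under $w\mapsto Ow$ for all $O\in O(d)$, and is not concentrated on $\{w=0\}$. This is assumed throughout. No independence or moment condition is imposed. Equation (1) is then a polynomial ODE in the Banach space of continuous functions on $\operatorname{supp}\rho_0$. By isotropy, $R(0)=-T$ and $K(0)=k_0\,\mathrm{Id}$ with $k_0>0$.

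Let $\mathcal V$ be the space of traceless symmetric matrices that annihilate $u$, and let $\mathcal W=\mathbb RA\oplus\mathcal V$. A *probe* is a unit vector $B\in\mathcal V$. It is *two-level* if it has exactly two distinct eigenvalues on $u^\perp$. When $d=3$ every probe is two-level. The teacher is
$$T=\tau(A+\varepsilon B),\qquad \tau>0,$$
with amplitude $\tau$ and mixing $\varepsilon$. The reflection $u\mapsto-u$ is a symmetry of the problem, so $R\in\mathcal W$ and $K$ preserves $\mathcal W$. We set
$$\beta_1=\langle R,A\rangle,\qquad \beta_2=\langle R,B\rangle,\qquad \chi=\langle A,KB\rangle .$$

The *base flow* is the case $\varepsilon=0$. It is invariant under $O(u^\perp)$, which acts absolutely irreducibly on $\mathcal V$. Hence $R=\Delta A$, and $K$ acts by a scalar $k_A$ on $A$ and by a scalar $k_\perp$ on $\mathcal V$. Both are positive, because neither $F_A$ nor $F_B$ vanishes on the whole transported support. By (2), $g:=-\Delta$ stays positive.

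In the exposure $\lambda=\int_0^\sigma g$ the particles decouple:
$$X'=F_A(X),\qquad g=\tau-Y(\lambda),\qquad Y=L^{-1}\mathbb E P_A,\qquad Y'=k_A. \tag{3}$$
Solutions of $X'=F_A(X)$ that start in $\operatorname{supp}\rho_0$ are called characteristics. They conserve $a^2-\|w\|^2/2$. We write $h=(u\cdot w)^2$ and $b=\|w\|^2-h$.

**Lemma 1 (Exact existence interval).** *Let*
$$\Lambda=\min_{(a_0,w_0)\in\operatorname{supp}\rho_0}\ \int_0^\infty\frac{dx}{L(\|w_0\|^2+4|a_0|x+2x^2)}\in(0,\infty). \tag{4}$$
*Every characteristic extends holomorphically to $|\lambda|<\Lambda$, with bounds on smaller discs that are uniform over the support. Some characteristic blows up at $\Lambda$.*

*Proof.* The integral is lower semicontinuous, so the minimum is attained. Work in an orthonormal basis containing $u$. Replace $A$ by $LI$ and the initial coordinates by their absolute values. The Taylor coefficients of the resulting solution $(\bar a,\bar w)$ are nonnegative and dominate those of $(a,w)$.

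The function $x=\bar a-|a_0|$ solves $x'=L(\|w_0\|^2+4|a_0|x+2x^2)$. Its blow-up time is the integral in (4), and $x(s)\le1/(2L(\Lambda-s))$ for $0\le s<\Lambda$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. The dominating series therefore converge for $|\lambda|<\Lambda$. Finally, the characteristic from $(|a_0|,\|w_0\|u)$ has $a=\bar a$. ∎

Put $\tau_c=\lim_{\lambda\uparrow\Lambda}Y(\lambda)\in(0,\infty]$. If $\tau<\tau_c$, define the freeze exposure $\lambda_*<\Lambda$ by $Y(\lambda_*)=\tau$. The base flow is then global and bounded, and $\lambda\uparrow\lambda_*$ as $\sigma\to\infty$. If $\tau\ge\tau_c$, set $\lambda_*=\Lambda$; the base weights are then unbounded. In both cases the lifetime of the base flow corresponds to $0\le\lambda<\lambda_*$.

**Lemma 2 (Freeze at every amplitude).** *If $d\le7$ and $(|a_0|,\|w_0\|)$ takes finitely many values, then $\tau_c=\infty$.*

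*Proof.* Choose a value attaining (4). Consider particles with $a_0\ge0$ and $b_0=\delta L\|w_0\|^2$, where $0<\delta<1$. We have $a'=L\|w\|^2-b$, which is initially positive, and $a''=4a(L^2h+\mu^2b)$. So $a$ and $\|w\|$ increase, $b$ decreases, and $a'\ge(1-\delta)L\|w\|^2$. Comparison gives $a(\lambda)\ge\bar a((1-\delta)\lambda)$.

Since $\bar a(s)\sim1/(2L(\Lambda-s))$, the limit of $P_A=aa'$ at $\Lambda$ is at least a constant times $\delta^{-3}$ for small $\delta$. The density of $\delta$ near zero is comparable to $\delta^{n/2-1}$, so this limit is not integrable when $n\le6$. As $P_A$ is nondecreasing along characteristics, monotone convergence applies. ∎

## 3 Main results

The map $B\mapsto\partial_\varepsilon R|_{\varepsilon=0}$ is linear and $O(u^\perp)$-equivariant. By Schur's lemma it equals $zB$ for a scalar function $z$ with $z(0)=-\tau$. This is the linearized weak residual, and $r=z/\Delta$. The response kernel $M(s,t)$ is defined in (8) below.

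For every admissible law we prove the following.

1. *Capacity growth.* For $d\ge3$, $k_A(\lambda)$ is even and all its even Taylor coefficients are positive (Theorem 1).

2. *Positive response.* For $d\ge5$, $M(s,t)>0$ whenever $0\le t\le s<\Lambda$ and $s>0$ (Theorem 2).

3. *Linearized no-hit.* For $d\ge3$ and every $\tau>0$, we have $r'>0$ and $z<\Delta<0$ on $(0,\lambda_*)$ (Theorem 3).

4. *Finite mixing for all time.* Let $d\ge3$ and $\tau<\tau_c$. Suppose that $B$ is two-level, or that $\tau$ avoids a discrete set independent of $B$. For all small $\varepsilon>0$, $\beta_2(\sigma)<0$ for every $\sigma\ge0$, and $R\to0$ (Theorem 4).

5. *Monotone decay and dominant overshoot.* If also $d\ge5$, then $|\beta_2|$ decreases strictly and $\chi>0$ for all $\sigma>0$. The dominant residual $\beta_1$ changes sign exactly once, at time $2\gamma^{-1}\log(1/\varepsilon)+O(1)$, where $\gamma=k_A(\lambda_*)-k_\perp(\lambda_*)$ (Theorem 4).

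6. *Mixing of order one.* For $d\ge4$, small $\tau$, and two-level $B$ with $\operatorname{tr}B^3\ge0$, the weak residual stays negative for every $\varepsilon\in(0,1]$ (Theorem 5).

*Remark.* The setting of Calvo (2026) is $d=5$, $\tau=1$, and an admissible law with four values of $(|a_0|,\|w_0\|)$. There $\tau_c=\infty$ by Lemma 2. The block and Gram–Schmidt probes of that paper are positive multiples of $\operatorname{diag}(0,1,1,-1,-1)$ and $\operatorname{diag}(0,3,-1,-1,-1)$, so both are two-level. Items 3–5 therefore contain its Theorems 8 and 9, and they answer the question posed in its conclusion.

## 4 Capacity growth

For a standard Gaussian vector $w$ and commuting symmetric matrices $G_1,\dots,G_m$, Wick's formula (Isserlis, 1918) gives
$$\mathbb E\prod_{i=1}^m w^\top G_iw=\sum_{\varsigma\in\mathfrak S_m}2^{\,m-\operatorname{cyc}(\varsigma)}\prod_{\text{cycles }S\text{ of }\varsigma}\operatorname{tr}G_S,\qquad G_S=\prod_{i\in S}G_i. \tag{5}$$
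The average over the unit sphere is this expression divided by $d(d+2)\cdots(d+2m-2)$. Let $\mathcal D_G=F_G\cdot\nabla$.

**Lemma 3 (Nonnegative Wick weights).** *There are numbers $W_\pi\ge0$, indexed by the partitions $\pi$ of $\{0,\dots,N\}$, such that for all commuting symmetric $G_0,\dots,G_N$,*
$$\mathbb E\big[\mathcal D_{G_1}\cdots\mathcal D_{G_N}P_{G_0}(X_0)\big]=\sum_\pi W_\pi\prod_{S\in\pi}\operatorname{tr}G_S. \tag{6}$$
*They vanish for even $N$. For odd $N$ the partition with one block has positive weight.*

*Proof.* For commuting matrices, $\mathcal D_Ga=w^\top Gw$ and $\mathcal D_G(w^\top G'w)=4a\,w^\top GG'w$. By induction, the polynomial in (6) is a sum of monomials
$$a^i\prod_{l=1}^m w^\top G_{S_l}w,\qquad i+2m=N+3,$$
where $S_1,\dots,S_m$ partition $\{0,\dots,N\}$. The coefficients are positive and do not depend on the matrices.

Average over the direction of $w$ using (5). The remaining factor $\mathbb E[a_0^i\|w_0\|^{2m}]$ is zero for odd $i$ and nonnegative for even $i$. For odd $N$, differentiating $a$ and a quadratic form alternately produces a monomial with $i=0$. Its moment is positive, and a full cycle in (5) contributes to the one-block partition. ∎

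The second source of positivity is the spectrum of $A$. Since $L\ge2\mu$,
$$L^{-1}\operatorname{tr}A^{j+1}=L^j-(-\mu)^j\ge j\mu^j\qquad(j\ge0).$$
For $S\subseteq\{1,\dots,N\}$ define
$$V_{N,S}=\sum_{\pi\ni S\cup\{0\}}W_\pi\prod_{S'\in\pi,\ 0\notin S'}\operatorname{tr}A^{|S'|}\ \ge0,\qquad f_j(s)=\sum_{N}\frac{s^N}{N!}\sum_{|S|=j}V_{N,S}.$$
Take all $G_i=A$ in (6) and sort the partitions by the block containing $0$. By Lemma 1,
$$Y(s)=\sum_{j\ge1}\big(L^j-(-\mu)^j\big)f_j(s)\qquad(|s|<\Lambda). \tag{7}$$
All coefficients are nonnegative, so the rearrangement is justified. For odd $j$, the one-block partition with $N=j$ gives $f_j'(s)>0$ for $s>0$.

**Theorem 1 (Absolutely monotone capacity).** *For $d\ge3$, $k_A$ is even on $(-\Lambda,\Lambda)$ and all its even Taylor coefficients are positive. In particular it is strictly increasing and convex on $[0,\Lambda)$.*

*Proof.* Differentiate (7) and use Lemma 3. ∎

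## 5 Transverse response

### 5.1 A series for the transported response

Let $\Psi_{s,t}$ be the tangent propagator along a characteristic. Following Calvo (2026), set
$$C(s,t)=L^{-1}\mathbb E\big[\nabla P_B(X_s)\cdot\Psi_{s,t}F_B(X_t)\big],\qquad M=\partial_sC. \tag{8}$$
Then $C(s,s)=k_\perp(s)$. Our kernel quantities are those of that paper divided by $L$.

Differentiate (1) in $\varepsilon$ and divide by $g$. The first variation solves $\delta X'=DF_A\,\delta X+rF_B$. Duhamel's formula gives
$$z(s)=-\tau+\int_0^sC(s,t)r(t)\,dt .$$
Using $z=-gr$ and $g'=-k_A$, we obtain
$$\dot z=-k_\perp z+gc,\qquad gr'=(k_A-k_\perp)r-c,\qquad c(s)=\int_0^sM(s,t)r(t)\,dt. \tag{9}$$

**Lemma 4 (Response series).** *On $0\le t\le s<\Lambda$,*
$$C(s,t)=\sum_{j\ge1}(-\mu)^{j-1}\Theta_j(s,t),$$
*where $\Theta_j\ge0$, $\partial_s\Theta_j\ge0$ and $\int_0^s\Theta_j(s,t)\,dt=jf_j(s)$. The series may be differentiated and integrated term by term.*

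*Proof.* The Taylor series of $LC$ in the variables $t$ and $s-t$ is
$$\mathbb E\big[e^{t\mathcal D_A}\mathcal D_B\,e^{(s-t)\mathcal D_A}P_B(X_0)\big].$$
Its coefficients are given by (6) with $G_0=G_p=B$ for one index $p\ge1$, and with all other matrices equal to $A$. Now $\operatorname{tr}(BA^l)=0$ for every $l\ge0$, and $\operatorname{tr}(B^2A^{j-1})=L(-\mu)^{j-1}$. Only partitions that put $0$ and $p$ in the same block contribute. This gives the expansion with
$$\Theta_j(s,t)=\sum_N\sum_{|S|=j}V_{N,S}\sum_{p\in S}\frac{t^{p-1}(s-t)^{N-p}}{(p-1)!\,(N-p)!}.$$
Each fraction is nonnegative, is nondecreasing in $s$, and has integral $s^N/N!$ over $0\le t\le s$.

By the binomial theorem, the series $\Theta_j$ is majorized by $f_j'(|t|+|s-t|)$. The sum $\sum_j j\mu^jf_j'$ converges on $[0,\Lambda)$ by (7). The full power series therefore converges absolutely on $|t|+|s-t|<\Lambda$. It equals $C$ there, because $C$ is real analytic on this connected set. ∎

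### 5.2 Pairing for general initial laws

The series in Lemma 4 alternates, so it does not directly give the sign of $M$. For that we combine it with time reversal.

In this subsection $n\ge4$, and time is measured by $\mu\lambda$. Characteristics exist on $(-\mu\Lambda,\mu\Lambda)$ and satisfy
$$a'=q:=nh-b,\qquad h'=4nah,\qquad b'=-4ab.$$
Put
$$\theta=\frac2{n+2},\qquad \alpha=1+3\theta=\frac{n+8}{n+2}\le2,\qquad Q=b(nh-\alpha b),\qquad D=Q-4a^2b.$$
Direct differentiation gives
$$D'=4ab\,[\,n(n-3)h+(2\alpha+2)b+4a^2\,], \tag{10}$$
$$(aD)'=qQ+4a^2b\,[\,n(n-4)h+(2\alpha+3)b+4a^2\,]\ \ge\ qQ. \tag{11}$$
Particles with $w_0=0$ contribute nothing below. Almost every other particle has $b_0>0$ and $q_0\ne0$, and we assume this.

The direction $e$ of the transverse part $w_\perp$ is constant in time. It is uniform given $(a_0,h_0,b_0)$. With $v=e^\top Be$, the vector $\Psi_{s,t}F_B(X_t)$ has components
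$$\delta a=\eta'v,\qquad \delta(u\cdot w)=2n\eta v\,(u\cdot w),\qquad \delta w_\perp=(2a_tB-2\eta v)w_\perp,$$
where, as substitution in the variational equation shows,
$$\eta''=4(n^2h+b)\eta-4a_tb,\qquad \eta(t)=0,\qquad \eta'(t)=b_t. \tag{12}$$
Since $q'=4a(n^2h+b)$, differentiation verifies the Wronskian identity
$$a\eta'-q\eta=a_tb. \tag{13}$$

The integrand in (8) is $(b\eta)'v^2+4a_tab\,e^\top B^2e$. The averages of $v^2$ and $e^\top B^2e$ are $\theta L/n$ and $L/n$. Thus
$$nC=\mathbb E[\theta(b\eta)'+4a_tab].$$
We have $(ab)'=b(q-4a^2)$, and (12)–(13) give
$$(b\eta)''=4b\big[(n(n-3)h+4b+4a^2)\eta-3a_tb\big].$$
Consequently
$$\frac n4\,\partial_sC(s,t)=\theta\,\mathbb E\big[b_s\big(n(n-3)h_s+4b_s+4a_s^2\big)\eta_s\big]+\mathbb E[a_tD_s]. \tag{14}$$
For $n=4$, formulas (10), (11), (13) and (14) are those of Calvo (2026). The next two lemmas bound the last term for an arbitrary admissible law.

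**Lemma 5 (Pairing with a reference term).** *On a characteristic with $a_0\ge0$, for $0\le t\le s<\mu\Lambda$,*
$$\Phi(s,t):=a_t(D_s-Q_0)-a_{-t}(D_{-s}-Q_0)\ge0.$$

*Proof.* Let $\zeta_y=\int_0^ya$, so that $h=h_0e^{4n\zeta}$, $b=b_0e^{-4\zeta}$ and $\zeta''=q$. Both $q$ and
$$Q=nb_0h_0e^{4(n-1)\zeta}-\alpha b_0^2e^{-8\zeta}$$
are increasing functions of $\zeta$. The conservation law makes $D$ a function of $\zeta$, and by (10) it is increasing on the range of $\zeta$.

There are two kinds of trajectory. If $a$ has no zero, then $\zeta$ and $q$ increase with time. If $a$ vanishes at $y_0$, then $\zeta$ is symmetric about $y_0$, $q$ has constant sign, and $|q|$ increases with $|y-y_0|$. In either case $\zeta_s\ge\zeta_{-s}$, so
$$D_s\ge D_{-s}.$$
Put $\varphi(y)=\Phi(y,y)$, so that $\varphi(0)=0$. By (11),
$$\varphi'(y)\ge q_y(Q_y-Q_0)+q_{-y}(Q_{-y}-Q_0). \tag{15}$$
Also $\partial_s\Phi=a_tD'_s+a_{-t}D'_{-s}$, and $D'$ has the sign of $a$.

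*Case $q_0>0$.* At positive times $a$, $q$ and $\zeta$ are positive. The first term in (15) is therefore nonnegative. The second can be negative only if $\zeta_{-y}<0<q_{-y}$.

In that event $q>0$ on $[-y,y]$, so $\zeta_y+\zeta_{-y}\ge0$. Where $q>0$,
$$\partial_\zeta^2Q=16b\,[(n-1)^2nh-4\alpha b]\ge16b^2(9-8)>0.$$
Hence $Q_y+Q_{-y}\ge2Q_0$. Since $q_y\ge q_{-y}>0$, the right side of (15) is again nonnegative. Thus $\varphi\ge0$.

Integrating $\partial_s\Phi\ge0$ from $t$ to $s$ finishes this case unless $a_{-t}>0>a_{-s}$. In that situation $a_{-y_1}=0$ for some $y_1\in(t,s)$. Then $\varphi(y_1)\ge0$ gives $Q_0\le D_{y_1}\le D_s$, and
$$\Phi(s,t)\ge(a_t-a_{-t})(D_s-Q_0)\ge0.$$

*Case $q_0<0$.* At negative times $a>0$, $q<0$ and $\zeta<0$. In particular $D_{-s}\le Q_{-s}\le Q_0$. There are three possibilities.

(a) Suppose $0\le a_t\le a_{-t}$. Then $\Phi\ge(a_{-t}-a_t)(Q_0-D_{-s})\ge0$.

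(b) Suppose $a_t>a_{-t}$. Then $q$ changes sign at some $y_1\in(0,t)$, so $a$ has no zero. By (a), $\varphi(y_1)\ge0$. For $y>y_1$ both terms in (15) are nonnegative. Hence $\Phi(s,t)\ge\varphi(t)\ge0$.

(c) Suppose $a_t<0$. Then $a$ vanishes at some $y_0\in[0,t)$, and $q<0$ at all times. Since $D\le Q$,
$$\Phi\ge a_{-t}(Q_0-Q_{-s})+|a_t|(Q_0-Q_s).$$
This is nonnegative if $\zeta_s\le0$, so assume $\zeta_s>0$. Symmetry about $y_0$ gives $s<2y_0$ and $|a_t|\le a_0$. From $|q_{-y}|\ge|q_y|$ for $y\ge0$ we get $a_{-t}-a_0\ge a_0+|a_t|$, and so $a_{-t}\ge3|a_t|$. Concavity of $\zeta$ gives $\zeta_{-s}\le-\zeta_s$. With $x_1=e^{4(n-1)\zeta_s}$ and $x_2=e^{8\zeta_s}$, it follows that
$$\Phi\ge|a_t|\left[nb_0h_0\,\frac{(x_1-1)(3-x_1)}{x_1}+\alpha b_0^2\,\frac{(3x_2-1)(x_2-1)}{x_2}\right].$$
It remains to show $x_1\le3$. We have $\zeta_s\le\zeta_{y_0}\le|q_0|y_0^2/2\le\|w_0\|^2s^2/2$. By (4), $s<\mu\Lambda\le\pi/(2\sqrt2\,n\|w_0\|)$. Therefore $\log x_1\le\pi^2(n-1)/(4n^2)<1$. ∎

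**Lemma 6 (Angular average of the reference term).** *For $0\le t<\mu\Lambda$,*
$$\mathbb E[a_tQ_0]\ \ge\ t\,\mathbb E[q_0Q_0]=\frac{2n(n^2+n+16)}{d(d+2)(d+4)}\,\mathbb E\|w_0\|^6\;t.$$

*Proof.* We show that every Taylor coefficient of the left side is nonnegative. As in Lemma 3, the $N$th derivative of $a$ is a positive combination of monomials $a^if$, where
$$f=\prod_{j=1}^m\big(n^{l_j}h+(-1)^{l_j}b\big),\qquad l_j\ge1,\qquad \sum_jl_j=N,\qquad i+2m=N+1.$$
Only even $i$, hence odd $N$, contributes. By homogeneity it suffices to prove $\mathbb E[Qf]\ge0$ for standard Gaussian $w$.

Write $\mathbb E_{i_1,i_2}$ for the expectation when $h$ and $b$ are independent chi-squared variables with $i_1$ and $i_2$ degrees of freedom. Absorbing the factors $hb$ and $b^2$ into the densities gives
$$\mathbb E_{1,n}[Qf]=n\big\{n\,\mathbb E_{3,n+2}f-(n+8)\,\mathbb E_{1,n+4}f\big\}.$$
Apply (5) in dimension $n+5$. The two expectations are the same positive combination of products of power sums, with indices adding up to $N$. The power sums are, respectively,
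$$p_l=3n^l+(n+2)(-1)^l,\qquad \tilde p_l=n^l+(n+4)(-1)^l.$$
Here $\tilde p_1=-4$, $\tilde p_l>0$ for $l\ge2$, and $p_l\ge|\tilde p_l|$ for all $l\ge1$. For odd $l$ we also have $p_l\ge3\tilde p_l$.

A negative product of the $\tilde p_l$ contributes with the desired sign. A positive product has an even number of factors $\tilde p_1$. Since $N$ is odd, it also has a factor with odd $l\ge3$. The corresponding product of the $p_l$ is then at least three times as large, and $3n\ge n+8$. This proves nonnegativity. For $N=1$, the value is $n\{np_1-(n+8)\tilde p_1\}=2n(n^2+n+16)$. ∎

We now return to the exposure clock.

**Theorem 2 (Positive response kernel).** *Let $d\ge5$. For $0\le t\le s<\Lambda$,*
$$M(s,t)\ge m_*t,\qquad m_*=\frac{8(d^2-d+16)}{d^3(d+2)(d+4)}\,\mathbb E\|w_0\|^6>0,$$
*and the inequality is strict for $t<s$.*

*Proof.* We first show that $\eta_s>0$ for $s>t$. If $a_t\le0$, this follows from (12), whose coefficient and source are nonnegative.

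If $a_t>0$, the function $\tilde\eta=\eta+a-a_t$ satisfies
$$\tilde\eta''=4(n^2h+b)\tilde\eta+4n^2a_th,\qquad \tilde\eta(t)=0,\qquad \tilde\eta'(t)=nh_t\ge0.$$
So $\tilde\eta\ge0$ after time $t$. At a first zero of $\eta$ after $t$ we would have $a\ge a_t>0$. Then (13) would give $\eta'>0$ there, which is impossible. The first term of (14) is therefore positive for $t<s$.

The characteristic from $(-a_0,w_0)$ is $y\mapsto(-a_{-y},w_{-y})$. Averaging Lemma 5 over the symmetric law gives $\mathbb E[a_tD_s]\ge\mathbb E[a_tQ_0]$. Now apply Lemma 6 and (14). Returning to the exposure clock contributes a factor $\mu^2$. ∎

## 6 Linearized residual dynamics

We again allow every $d\ge3$. Define the two-time barrier
$$H(s,t)=k_A(s)-k_\perp(s)-\int_t^sM(s,y)\,dy .$$
Its value at $t=0$ is, up to the factor $L$, the barrier that Calvo (2026) bounds by interval arithmetic. Bounding it for every $t$ removes the need for a sign condition on $M$.

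**Lemma 7 (Step barrier).** *For $0\le t\le s<\Lambda$ with $s>0$,*
$$H(s,t)\ \ge\ \underline H(s):=\sum_{j\text{ odd}}\mu^j\big(n^j+1-j(n+1)\big)f_j'(s)\ >0.$$

*Proof.* Put $I_j=\Theta_j(s,s)+\int_t^s\partial_s\Theta_j(s,y)\,dy$. By Lemma 4,
$$0\le I_j\le\frac{d}{ds}\int_0^s\Theta_j(s,y)\,dy=jf_j'(s).$$
By (7),
$$H(s,t)=\sum_{j\ge1}\Big[\big(L^j-(-\mu)^j\big)f_j'(s)-(-\mu)^{j-1}I_j\Big].$$
The terms with even $j$ are nonnegative. A term with odd $j$ is at least $(L^j+\mu^j-j\mu^{j-1})f_j'(s)$, which is the corresponding term of $\underline H$.

The integer $n^j+1-j(n+1)$ equals $0$ for $j=1$ and $(n+1)^2(n-2)\ge0$ for $j=3$. Passing from $j$ to $j+2$ adds $(n+1)(n^j(n-1)-2)$, which is positive for $j\ge3$. Since $f_5'(s)>0$, the sum is positive. ∎

The next lemma controls perturbations on the whole time axis. We allow complex teachers by extending (1) and (2) polynomially, and we use Hermitian norms for estimates.

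**Lemma 8 (Uniform holomorphic dependence).** *Let $0\le\tau<\tau_c$. There are $\nu>0$ and a complex neighborhood of $\tau A$ in $\mathcal W\otimes\mathbb C$ on which the flow with teacher $T$ is global. If $X^0$ is the flow with teacher $\tau A$, then, uniformly in $\sigma\ge0$ and in $T$,*
$$\|X-X^0\|_\infty=O(\|T-\tau A\|),\qquad \|R(\sigma)\|+\|K(\sigma)-K(\infty)\|=O(e^{-\nu\sigma}).$$
*The functions $R(\sigma)$, $K(\sigma)$ and $K(\infty)$ are holomorphic in $T$.*

*Proof.* The base flow stays in $0\le\lambda\le\lambda_*<\Lambda$, so $K^0\ge2\nu$ on $\mathcal W$ for some $\nu>0$. Put $\delta=\|T-\tau A\|$ and $E(\sigma)=\sup_{s\le\sigma}\|X(s)-X^0(s)\|_\infty$.

While $E$ is below a fixed small constant, $\|K-K^0\|=O(E)$ is at most $\nu$. The propagator of (2) from $s$ to $\sigma$ then has norm at most $e^{-\nu(\sigma-s)}$. Apply this to $R$ and to
$$\frac d{d\sigma}(R-R^0)=-K(R-R^0)-(K-K^0)R^0.$$
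We get $\|R\|\lesssim e^{-\nu\sigma}$ and $\|R-R^0\|\lesssim e^{-\nu\sigma}(\delta+\sigma E(\sigma))$. Equation (1) then yields
$$E(\sigma)\lesssim\delta+\int_0^\sigma(1+s)e^{-\nu s}E(s)\,ds .$$
Gronwall's inequality gives $E\lesssim\delta$, with a constant independent of $\sigma$. For small $\delta$ the assumed bound on $E$ therefore never fails.

Since $\dot X=O(e^{-\nu\sigma})$, both $X$ and $K$ converge at that rate. Solutions of a polynomial ODE depend holomorphically on parameters at finite times, and uniform convergence passes this to the limit. ∎

**Theorem 3 (Linearized no-hit in every dimension).** *Let $d\ge3$ and $\tau>0$, and let $B$ be any probe. Then $r'>0$ and $z<\Delta<0$ on $(0,\lambda_*)$. If $\tau<\tau_c$, then $r\to\infty$ and $z\to0$ exponentially as $\sigma\to\infty$. If $d\ge5$, then $c(\lambda)\ge m_*\lambda^2/2$ and $\dot z>0$.*

*Proof.* Insert $r(t)=1+\int_0^tr'$ in (9) and exchange the order of integration:
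$$g(s)r'(s)=H(s,0)+\int_0^sH(s,t)\,r'(t)\,dt .$$
On compact subintervals of $[0,\lambda_*)$, $g$ is bounded away from zero. This is then a Volterra equation for $r'$ with continuous nonnegative kernel and source. Its Neumann series converges and has nonnegative terms, so $r'\ge0$. Lemma 7 now gives
$$\dot r=gr'\ge\underline H(\lambda)\,r>0\qquad(\lambda>0).$$
Thus $r>1$ and $z=r\Delta<\Delta<0$.

If $\tau<\tau_c$, then $\underline H(\lambda)\to\underline H(\lambda_*)>0$, so $r$ grows exponentially. Cauchy's estimate in Lemma 8 gives $z=O(e^{-\nu\sigma})$. The last assertion follows from Theorem 2, $r\ge1$ and (9). ∎

### 6.1 Finite perturbations for all time

The error in Lemma 8 is absolute, and it does not determine the sign of a residual that tends to zero. We therefore follow the direction of $R$. This requires some information about the perturbed kernel. Put $\ell(\sigma)=(1-e^{-k_0\sigma})/k_0$.

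**Lemma 9 (Kernel expansions).**

*(a) Let $0<\tau<\tau_c$. Uniformly in $\sigma\in[0,\infty]$,*
$$K=K^0+\varepsilon K^1+O(\varepsilon^2\ell^2),$$
*where $K^1$ is bounded and $K^1A=cB$.*

*(b) There are constants $W_1,W_2$ and $W_3>0$ such that, for commuting $T,G,G'\in\mathcal W$, as $T\to0$,*
$$\begin{aligned}L\langle G,KG'\rangle={}&k_0\operatorname{tr}(GG')+\frac{\ell^2}2\Big\{W_1\operatorname{tr}(T^2)\operatorname{tr}(GG')+W_2\operatorname{tr}(TG)\operatorname{tr}(TG')\\&+W_3\operatorname{tr}(T^2GG')\Big\}+O(\|T\|^3).\end{aligned}$$

*(c) Let $d\ge4$. There is a real analytic function $\omega$ on $[0,\tau_c)$, independent of $B$ and not identically zero, such that*
$$L\langle G,K^1(\infty)G'\rangle=\omega(\tau)\operatorname{tr}(BGG')\qquad(G,G'\in\mathcal V).$$

*Proof.* Let $\phi=F_G\cdot F_{G'}=\mathcal D_{G'}P_G$. Each polynomial $\mathcal D_{G''}\phi$ is odd in $a$, so its mean at initialization is zero. Integrating (1) twice gives
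$$\mathbb E\phi(X_\sigma)=\mathbb E\phi(X_0)+\int_{0<s_1<s_2<\sigma}\mathbb E\big[\mathcal D_{R(s_1)}\mathcal D_{R(s_2)}\phi\,(X_{s_1})\big]\,ds_1ds_2. \tag{16}$$
Hence $K-k_0\mathrm{Id}=O(\ell^2)$ throughout the complex neighborhood of Lemma 8. Cauchy's estimates give the expansion in (a). Differentiating (2) in $\varepsilon$ gives $\dot zB=-k_\perp zB+gK^1A$. Comparison with (9) shows that $K^1A=cB$.

For (b), Lemma 8 at $\tau=0$ gives $X_s=X_0+O(\|T\|)$ and $R(s)=-e^{-k_0s}T+O(\|T\|^2e^{-\nu s})$. The double integral in (16) is thus
$$\tfrac12\ell^2\,\mathbb E\big[\mathcal D_T^2\mathcal D_{G'}P_G(X_0)\big]+O(\|T\|^3).$$
Apply Lemma 3 with $N=3$. Partitions with a singleton contribute nothing, because the matrices are traceless. The constant $W_3$ is the one-block weight.

In (c), the left side is an $O(u^\perp)$-invariant trilinear form in $(B,G,G')$. Such forms are linear combinations of products of traces (Weyl, 1939). On traceless symmetric matrices only $\operatorname{tr}(BGG')$ remains. For $d\ge4$ there is a probe with $\operatorname{tr}B^3\ne0$, so $\omega$ is well defined. It is analytic by Lemma 8. Taking $G=G'=B$ in (b) and differentiating in $\varepsilon$ gives
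$$\omega(\tau)=-\mu W_3k_0^{-2}\tau^2+O(\tau^3).\qquad∎$$

Let $\mathcal E$ be the set of zeros of $\omega$ in $(0,\tau_c)$, and let $\mathcal E=\emptyset$ when $d=3$. This set has no accumulation point in $[0,\tau_c)$. For $\tau<\tau_c$, Lemma 7 gives
$$\gamma:=k_A(\lambda_*)-k_\perp(\lambda_*)=H(\lambda_*,\lambda_*)>0.$$

**Theorem 4 (No-hit at finite mixing, uniformly in time).** *Let $d\ge3$ and $0<\tau<\tau_c$. Suppose that the probe $B$ is two-level or that $\tau\notin\mathcal E$. There is $\varepsilon_0>0$ such that for $0<\varepsilon<\varepsilon_0$ the flow is global, $R\to0$ exponentially, and*
$$\beta_2(\sigma)<0\qquad\text{for all }\sigma\ge0.$$
*If $d\ge5$, then in addition, with $\lambda(\sigma)$ the base exposure,*
$$\dot\beta_2(\sigma)>0,\qquad \chi(\sigma)\ge\tfrac14m_*\varepsilon\lambda(\sigma)^2\qquad(\sigma\ge0),$$
*and $\beta_1$ has exactly one zero. It passes there from negative to positive, at the time*
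$$\sigma_\varepsilon=\frac2\gamma\log\frac1\varepsilon+O(1).$$

*Proof.* Lemma 8 gives global existence and convergence. All implied constants below are independent of $\varepsilon$ and $\sigma$. Let $J$ be the $\mathcal V$-component of $KA$. By Lemma 9(a) there is $m_1>0$ with
$$\|K-K^0\|\le m_1\varepsilon,\qquad J=\varepsilon cB+O(\varepsilon^2).$$

*Step 1: a fixed initial interval.* By Theorem 3 we can choose $\sigma_0>0$ such that $r(\sigma_0)>8m_1/\gamma$ and $k_A-k_\perp\ge3\gamma/4$ for $\sigma\ge\sigma_0$. On $[0,\sigma_0]$,
$$R=\Delta A+\varepsilon zB+O(\varepsilon^2),$$
and the same expansion holds for the time derivative. So $\beta_1<0$ and $\beta_2<0$ there. If $d\ge5$, also $\dot\beta_2>0$ there.

*Step 2: the transverse residual never vanishes.* Let $Z$ be the $\mathcal V$-component of $-R$. While $Z\ne0$, put
$$\hat Z=Z/\|Z\|,\qquad p=-\beta_1/\|Z\|,\qquad \xi=\langle J,\hat Z\rangle,$$
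so that $-R=\|Z\|(pA+\hat Z)$ and $|\xi|\le m_1\varepsilon$. Let $\Pi$ be the orthogonal projection onto $\mathcal V\cap\hat Z^\perp$. Equation (2) becomes
$$\frac d{d\sigma}\log\|Z\|=-p\xi-\langle\hat Z,K\hat Z\rangle,\qquad \frac{d\hat Z}{d\sigma}=-\Pi(pJ+K\hat Z),\qquad \dot p=-\Gamma p-\xi, \tag{17}$$
where
$$\Gamma=\langle A,KA\rangle-\langle\hat Z,K\hat Z\rangle-p\xi=k_A-k_\perp-p\xi+O(\varepsilon).$$

For small $\varepsilon$, the value $p(\sigma_0)=(1+O(\varepsilon))/(\varepsilon r(\sigma_0))$ lies between $0$ and $\gamma/(6m_1\varepsilon)$. As long as $|p|\le\gamma/(4m_1\varepsilon)$, we have $\Gamma\ge\gamma/4$. Variation of constants then gives
$$-\frac{4m_1\varepsilon}\gamma\le p(\sigma)\le p(\sigma_0)e^{-\gamma(\sigma-\sigma_0)/4}+\frac{4m_1\varepsilon}\gamma. \tag{18}$$
This is strictly stronger than the assumed bound. Moreover $\log\|Z\|$ has bounded derivative while that bound holds. Hence $Z\ne0$ and (18) holds for all $\sigma\ge\sigma_0$.

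*Step 3: the direction up to time $\sigma_1=\varepsilon^{-1/2}$.* By (18), $\int_{\sigma_0}^{\sigma_1}\varepsilon|p|=O(1)$ and $p(\sigma_1)=O(\varepsilon)$. Since $\Pi K^0\hat Z=0$ and $\Pi B=\Pi(B-\hat Z)$, equation (17) gives
$$\Big\|\frac{d\hat Z}{d\sigma}\Big\|\lesssim\varepsilon|p|\,\|\hat Z-B\|+\varepsilon .$$
We have $\hat Z(\sigma_0)=B+O(\varepsilon)$. Gronwall's inequality yields $\hat Z=B+O(\varepsilon^{1/2})$ on $[\sigma_0,\sigma_1]$.

*Step 4: the direction after $\sigma_1$.* We claim that there is $m_2>0$, independent of $\varepsilon$, such that
$$\langle\hat Z,B\rangle\ge m_2\qquad(\sigma\ge\sigma_0). \tag{19}$$
Since $\beta_2=-\|Z\|\langle\hat Z,B\rangle$, this will prove the first assertion.

Let $\mathcal V_B$ consist of the elements of $\mathcal V$ that are scalar on each eigenspace of $B$ in $u^\perp$. Orthogonal maps of these eigenspaces are symmetries of the flow. So $R$ lies in $\mathcal W_B=\mathbb RA\oplus\mathcal V_B$, and $K$ preserves this space. If $B$ is two-level, then $\mathcal V_B=\mathbb RB$, and continuity forces $\hat Z\equiv B$.

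Otherwise $d\ge4$ and $\omega(\tau)\ne0$. Let $\kappa$ be the least eigenvalue of $K(\infty)$ on $\mathcal W_B$, with unit eigenvector $V_\varepsilon$. Then $\kappa=k_\perp(\lambda_*)+O(\varepsilon)$. We show that
$$\liminf_{\varepsilon\to0}|\langle V_\varepsilon,B\rangle|>0 .$$
If not, pass to a sequence along which $(\kappa-k_\perp(\lambda_*))/\varepsilon$ converges and $V_\varepsilon\to V$ with $\operatorname{tr}(BV)=0$. Since $\gamma>0$, the unit vector $V$ lies in $\mathcal V_B$. Test the eigenvalue equation against $G\in\mathcal V_B$, subtract $k_\perp(\lambda_*)\langle G,V_\varepsilon\rangle$, and divide by $\varepsilon$. In the limit, Lemma 9(c) gives a real number $y$ with
$$\operatorname{tr}\big(G(B-yI)V\big)=0\qquad\text{for all }G\in\mathcal V_B.$$
So $(B-yI)V$ is a multiple of the identity on $u^\perp$. Its trace is zero, hence it vanishes. Thus $V$ is supported on a single eigenspace of $B$, where it is scalar. Being traceless, $V=0$, a contradiction.

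Now consider
$$\tilde R(t)=-e^{\kappa t}R(\sigma_1+t)/\|Z(\sigma_1)\|.$$
By Step 3, $\tilde R(0)=B+o(1)$. By Lemma 8,
$$\frac{d\tilde R}{dt}=-(K(\infty)-\kappa)\tilde R+O(e^{-\nu(\sigma_1+t)})\tilde R.$$
The semigroup $e^{-t(K(\infty)-\kappa)}$ is a contraction on $\mathcal W_B$, and the perturbation has integral $o(1)$. Therefore
$$\tilde R(t)=e^{-t(K(\infty)-\kappa)}B+o(1),$$
uniformly in $t\ge0$. Hence $\|\tilde R\|\le2$, and the spectral theorem gives $\langle\tilde R,B\rangle\ge\langle V_\varepsilon,B\rangle^2-o(1)$. As $\|Z\|\le\|R\|$, this proves (19).

*Step 5: coupling and monotonicity.* Let $d\ge5$. The functions $\lambda(\sigma)$ and $\ell(\sigma)$ are both comparable to $\min(1,\sigma)$. Lemma 9(a) and Theorem 3 give
$$\chi=\varepsilon c+O(\varepsilon^2\lambda^2)\ge\tfrac14m_*\varepsilon\lambda^2 .$$
For $\sigma\ge\sigma_0$, use $0<\chi\le m_1\varepsilon$, the lower bound in (18), and (19):
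$$\dot\beta_2=\|Z\|\big(p\chi+\langle B,K\hat Z\rangle\big)\ge\|Z\|\big(k_\perp m_2-O(\varepsilon)\big)>0.$$

*Step 6: overshoot.* For $d\ge5$ and $\sigma\ge\sigma_0$, the quantity $\xi=\varepsilon c\langle B,\hat Z\rangle+O(\varepsilon^2)$ lies between two positive multiples of $\varepsilon$. With $\Xi(\sigma)=\exp\int_{\sigma_0}^\sigma\Gamma$, equation (17) gives
$$p(\sigma)\,\Xi(\sigma)=p(\sigma_0)-\int_{\sigma_0}^\sigma\xi\,\Xi .$$
The right side is strictly decreasing, so $p$ has at most one zero.

On $[\sigma_0,\sigma_1]$ we have $\log\Xi=\gamma\sigma+O(1)$. Indeed $k_A-k_\perp-\gamma$ is integrable, $\varepsilon\sigma_1\to0$, and $\int\varepsilon|p|=O(1)$. The subtracted integral is therefore comparable to $\varepsilon(e^{\gamma\sigma}-e^{\gamma\sigma_0})$, while $p(\sigma_0)$ is comparable to $1/\varepsilon$. A zero occurs before $\sigma_1$, at a time when $e^{\gamma\sigma}$ is comparable to $\varepsilon^{-2}$. Finally, $\beta_1=-p\|Z\|$. ∎

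At small amplitude the mixing need not be small.

**Theorem 5 (Mixing of order one).** *Let $d\ge4$, and let $B$ be a two-level probe with $\operatorname{tr}B^3\ge0$. There is $\tau_0>0$ such that $\beta_2(\sigma)<0$ for all $\sigma\ge0$, all $0<\tau<\tau_0$ and all $0<\varepsilon\le1$.*

*Proof.* The residual stays in the plane spanned by the orthogonal pair $U=A+\varepsilon B$ and $U^\perp=B-\varepsilon A$. For $|\varepsilon|<2$ and small $|\tau|$, the function $\langle U^\perp,KU\rangle/\ell^2$ is holomorphic in $(\tau,\varepsilon)$. It is bounded uniformly in $\sigma>0$ by (16), and it vanishes at $\varepsilon=0$. Lemma 9(b) and Cauchy's estimates give, uniformly for $0<\varepsilon\le1$,
$$L\langle U^\perp,KU\rangle=\tfrac12W_3\ell^2\tau^2\operatorname{tr}(U^3U^\perp)+O(\varepsilon\ell^2\tau^3).$$

Let $b_+>0>b_-$ be the transverse eigenvalues of $B$. The eigenvalues of $U$ are $t_1=L$, $t_2=-\mu+\varepsilon b_+$ and $t_3=-\mu+\varepsilon b_-$. Modulo the span of $I$ and $U$,
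$$U^3\equiv(t_1+t_2+t_3)(U-t_2I)(U-t_3I)=(t_1+t_2+t_3)(t_1-t_2)(t_1-t_3)\,uu^\top .$$
Since $u^\top U^\perp u=-\varepsilon L$,
$$\operatorname{tr}(U^3U^\perp)=-\varepsilon L\,(1-\varepsilon b_+)(1-\varepsilon b_-)\big(L-2\mu+\varepsilon(b_++b_-)\big).$$
Here $b_+\le\sqrt L<1$, $L>2\mu$, and $b_++b_-=\operatorname{tr}B^3/L\ge0$. So $\langle U^\perp,KU\rangle\le0$ at all times when $\tau$ is small.

Write $-R=x_1U+x_2U^\perp$. By (2), the pair $(x_1,x_2)$ solves a linear system with nonnegative off-diagonal coefficients, starting from $(\tau,0)$. Hence $x_1>0$ and $x_2\ge0$, and $\beta_2=-(\varepsilon x_1+x_2)<0$. ∎

## 7 Limitations and counterexamples

Isotropy alone does not imply Theorem 3. Take $a_0\equiv-1$ and $w_0$ uniform on the unit sphere. Formula (6) still holds with signed weights, and the one-block weight $W$ for $N=2$ is now negative. The computations in (7) and Lemma 4 give
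$$k_A-k_\perp=WLs+O(s^2),\qquad M(s,t)=-\mu W+O(s).$$
For small $\tau$ we thus have $k_A\le k_\perp$ and $M>0$ up to freeze. If $r$ stayed nonnegative, (9) would bound $\dot r$ above by a negative constant for $\sigma\ge1$, which is absurd. So the linearized weak residual changes sign for this law.

Compact support is used to obtain a common existence interval. For $d=5$, Calvo (2026, Lemma 1) shows that the Gaussian law has none. Gaussian laws truncated in $|a|$ and $\|w\|$ are admissible. Theorem 4 requires $\tau<\tau_c$, and we make no claim about continuation after a blow-up.

Three questions remain. We do not know whether $M\ge0$ for $d=3$ and $d=4$, although the no-hit statements hold there. We do not know whether $\mathcal E$ can be nonempty. Finally, Calvo (2026) asks whether the weak residual stays negative for every $\varepsilon\in(0,1]$ at $\tau=1$. Theorem 5 proves this for both probes of that paper at small amplitude. At $\tau=1$ we obtain it only for $\varepsilon<\varepsilon_0$, and we have not computed $\varepsilon_0$.

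## 8 Related work

The closest work is Calvo (2026). It proves capacity growth for $d\le5$ by a pointwise convexity argument, whose underlying quadratic form is indefinite at $d=6$. It proves kernel positivity and the linearized no-hit property for one law at $d=5$, the latter with an interval certificate. Section 5.2 builds on its Wronskian identity and on its monotonicity formulas for $D$ and $aD$. Its finite-mixing argument keeps both residuals negative. Theorem 4 shows that the dominant residual eventually becomes positive, so that argument cannot cover all times.

Quadratic networks with fixed output weights are analyzed by Sarao Mannelli et al. (2020), Ben Arous et al. (2025), Martin et al. (2026) and Cheng (2026). Their results concern convergence, recovery and scaling laws, and their gradient flows close at the level of the predictor matrix. With trained signed output weights, the kernel in (2) involves higher moments of the particles. Berthier et al. (2023) and Gerbelot and Mourrat (2026) train both layers on a single-index target at separated speeds. The latter show that components learned early continue to affect later ones. Their components are Hermite degrees along one direction, whereas ours are orthogonal modes of the same degree.

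Iterated derivatives of the kernel form the neural tangent hierarchy (Huang and Yau, 2020). Wick contractions are used to study wide networks by Dyer and Gur-Ari (2019), and quadratic networks by Dong et al. (2026). Deducing an inequality from an expansion with nonnegative coefficients is a classical device, as in the first inequality of Griffiths (1967). Here the nonnegative inputs are the power sums of $A$, and the comparison that matters is the one between (7) and Lemma 4.

## 9 Conclusion

The linearized transverse residual keeps its sign because of the symmetries of the initialization and the spectrum of the dominant target. Neither a special dimension nor matched moments are needed. Under the hypotheses of Theorem 4, the sign survives small finite mixing for the whole of training. For $d\ge5$, positive coupling does force one residual through zero, and it is the dominant one.

## A Comparison with published constants

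These checks are not used in the proofs. Take $d=5$ and the law of Calvo (2026). Its variables $a$ and $w$ are independent and match the moments of $N(0,1)$ and $N(0,I/5)$ through degree six.

The one-block weight for $N=3$ is $W_3=16(8/d^3+22/d^2+12/d)=6688/125$. The $j=3$ term in Lemma 7 gives
$$L\,\frac{d^2}{ds^2}H(s,0)\Big|_{s=0}=L\mu^3(n+1)^2(n-2)W_3=\frac{53504}{3125}.$$
Expanding (14) to first order gives
$$Lc''(0)=L\mu^2\Big\{\theta\,\mathbb E[b^2(4h+4b+4a^2)]+\mathbb E[qD]+2\,\mathbb E[aD']\Big\}=\frac4{125}\Big(\frac{448}{125}+\frac{448}{125}+128\Big)=\frac{67584}{15625}.$$
These agree with the values of $H_1''(0)$ and $c''_{\rm cross}(0)$ in that paper.
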